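# Inference for a covariate-adjusted regimen-response curve and its optimizer without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regimen-response curve gives the mean outcome under a linear treatment rule within a stratum of baseline covariates. Ertefaie, Duttweiler, Johnson and van der Laan (2023) proved asymptotic normality for an estimator of this curve under three conditions: nuisance functions of finite sectional variation, more derivatives than there are stratifying variables, and an approximation condition on the fitted basis. We remove the last two, assuming that the covariate density also has finite sectional variation and that the rule uses $q\ge3$ continuous variables. First, we show that finite sectional variation alone gives the curve $q-1$ Lipschitz derivatives in the rule. Second, we construct an estimator that is asymptotically linear and normal, together with its gradient, in almost every stratum. Its rate is $n^{-1/3}$ up to logarithms, for any number of stratifying variables. Third, we show that the estimated optimal rule is asymptotically normal at the same rate. The earlier bound for the optimal rule is slower under any amount of smoothness. For smooth curves we determine the minimax exponents, both at a specified stratum and at almost every stratum.

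## 1. Introduction

Marginal structural models describe how a mean counterfactual outcome varies over a class of treatment rules, and maximizing a fitted model yields a recommended rule (Murphy, van der Laan and Robins, 2001; Orellana, Rotnitzky and Robins, 2010). A misspecified model can give a poor recommendation. Ertefaie et al. (2023), henceforth EDJL, therefore estimate the value $\Psi_0(v,\theta)$ of a linear rule $\theta$ in the stratum $V=v\in\mathbb R^r$ nonparametrically.

Their main result, Theorem 4.2, is a pointwise linear expansion with a normal limit, at rates approaching $n^{-J/(2J+r)}$. It requires $J>r$ derivatives in $v$, and it assumes that the basis selected by an undersmoothed highly adaptive lasso approximates certain functions. From it they deduce that the optimal rule can be estimated at a rate whose exponent is below $(4J-r)/(12J+6r)$, and so always below $1/3$. They give no limit law for that rule.

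Related results also rely on smoothness. Doubly robust estimators of conditional effects match an oracle smoother, whose bias is then bounded using derivatives of the target (Fan et al., 2022; Kennedy, 2023). Pointwise inference with the highly adaptive lasso has been developed for higher-order spline classes (van der Laan, 2023; Rodriguez et al., 2026), and in one dimension for functions with a bounded derivative (García Meixide et al., 2026). Wolf, Mitra and Ertefaie (2026) extend undersmoothed weighting to stochastic longitudinal rules.

Maximizers of an empirical value typically converge at the cube root of the sample size, or of the local sample size (Kim and Pollard, 1990; Seo and Otsu, 2018). Faster rates and normal limits follow from smoothing the rule, when suitable conditional means or densities are assumed differentiable (Horowitz, 1992, 1993; Wu and Wang, 2021; Feng, Ning and Zhao, 2022).

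We show that finite sectional variation, which allows jumps in every variable, can replace both kinds of smoothness. Our contributions are the following.

- We prove the expansion and normal limit of EDJL's main theorem, for a new estimator, at almost every stratum and with no derivatives assumed. The rate is $n^{-1/3}$ up to logarithms. We also cover a specified stratum for every $J>0$.
- We strengthen the expansion so that it is uniform in $\theta$ and holds for the gradient in $\theta$. The existence of this gradient is proved, not assumed.
- We derive a normal limit for the stratum-specific optimal rule, and prove that all our rate exponents are minimax.

We need one substantive condition that EDJL do not: the covariate density must have finite sectional variation. Theorem 4.4(c) shows that our rate for the optimal rule at a specified stratum is impossible without it. Our estimator also differs from theirs, since it uses augmented weighting (Robins, Rotnitzky and Zhao, 1994).

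Several ingredients are classical. The smoothed indicator is due to Horowitz (1992). The kernel in $v$ is a hyperbolic cross (Smolyak, 1963) built from the spaces of Alpert (1993). Inference at most points of a curve appears in Hall and Horowitz (2013) and Cai, Low and Ma (2014). What we add is Theorem 4.1, and an estimator that exploits it by smoothing the rule differently at each resolution in $v$.

## 2. Preliminaries

### 2.1. Notation and Formulation

We observe $n$ independent copies of $(W,A,Y,\Delta)\sim P_0$, with empirical measure $P_n$. Here $A\in\{0,1\}$ is the treatment, and $Y=\min(T,U)$ and $\Delta=I(T<U)$ for a failure time $T$ and a censoring time $U$. The covariates $W=(S,V)\in[0,1]^q\times[0,1]^r$ have density $f$, and $V$ has density $f_V$. For a fixed horizon $t$, put $Z=I(Y>t)$, $\Delta^c=\Delta+(1-\Delta)Z$ and $I_a=\Delta^cI(A=a)$. Define

$$G_a(w)=E(I_a\mid W=w),\qquad Q_a(w)=E(Z\mid I_a=1,W=w),\qquad \Gamma_a=Q_a+\frac{I_a(Z-Q_a)}{G_a}.$$

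A linear rule is unchanged by rescaling, so we fix one coefficient and write

$$d^\theta(s)=I\{\ell_\theta(s)>0\},\qquad \ell_\theta(s)=s_1+x^\top\theta,\qquad x=(1,s_2,\dots,s_q)^\top .$$

The set $\Theta\subset\mathbb R^q$ is a compact box with nonempty interior. For each $\theta\in\Theta$ we require that $\theta_2\cdots\theta_q\neq0$ and that the hyperplane $\{\ell_\theta=0\}$ meet $(0,1)^q$. Unless stated otherwise, $q\ge3$.

Under Assumption 2 below, the curve $\Psi_0(v,\theta)=P(T^\theta>t\mid V=v)$ equals $\Phi(v,\theta)/f_V(v)$, where

$$\Phi(v,\theta)=\int\{Q_0+d^\theta(Q_1-Q_0)\}f\,(s,v)\,ds .$$

Its maximizer over $\Theta$ is $\theta_0(v)$.

The symbol $\nabla^m$ denotes the $m$th derivative in $\theta$, with $\nabla^0g=g$. We write $\|g\|_\Theta=\sup_\Theta|g|$. Let $e_1=(1,0,\dots,0)^\top$ and $\Theta^+=\Theta+[-1,1]e_1$. The norm $\|g\|_{[q]}$ is the sum of the suprema over $\Theta^+$ of $|g|,\dots,|\nabla^{q-1}g|$ and the Lipschitz constant of $\nabla^{q-1}g$ there.

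Constants $c,C>0$ depend only on $q,r,\Theta$, the kernels and the constants in the assumptions. Stochastic order symbols are uniform over the laws satisfying the assumptions in force.

### 2.2. Highly adaptive lasso

A càdlàg function $g$ of finite sectional variation can be written as

$$g(w)=\int I(w\ge z)\,d\nu_g(z),$$

with coordinatewise inequality. Its sectional variation norm $\|g\|_\zeta$ is the total variation of the signed measure $\nu_g$ (Gill, van der Laan and Wellner, 1995). A product of orthant indicators is an orthant indicator, so $\|gg'\|_\zeta\le\|g\|_\zeta\|g'\|_\zeta$. Also $\|g\|_\infty\le\|g\|_\zeta$.

By the highly adaptive lasso we mean least squares over $\{g:\|g\|_\zeta\le M\}$. We use one known fact about it. Suppose that there are $N$ observations, the responses lie in $[0,1]$, the covariate density on the unit cube is bounded above and away from zero, and the regression function satisfies $\|g_0\|_\zeta\le M$. Then

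$$\|\hat g-g_0\|_2^2=O_p(N^{-2/3}\log^CN). \tag{1}$$

This follows from the bracketing bound of Bibaut and van der Laan (2019, Proposition 2), with Theorem 3.4.1 and Lemma 3.4.2 of van der Vaart and Wellner (1996). It is uniform over laws obeying the stated bounds. Any other learner satisfying (1) may be used below.

## 3. Multiscale estimation of the regimen-response curve

### 3.1. The challenge

A kernel supported on a cube of side $h$ has variance of order $1/(nh^r)$. Finite sectional variation guarantees only that its bias, averaged over strata, is $O(h)$. This leads to the slow rate $n^{-1/(2+r)}$. Moreover, an empirical value is a step function of $\theta$, and smoothing it introduces a second bias. The usual bound on that bias needs derivatives that our nuisance functions may not have.

### 3.2. The intuition

Both problems can be studied one orthant at a time. Let $B_y(\theta)$ be the volume of $\{s\in[y,1]:\ell_\theta(s)>0\}$. Integrating over the coordinates in turn gives the classical formula (Barrow and Smith, 1979)

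$$B_y(\theta)=\frac1{q!\,\theta_2\cdots\theta_q}\sum_{F\subset\{1,\dots,q\}}(-1)^{|F|}\{\ell_\theta(y^F)\}_+^q, \tag{2}$$

where $y^F_i=y_i$ for $i\in F$ and $y_i^F=1$ otherwise. Thus a discontinuous treatment effect produces a value that is smooth in $\theta$, and each tailoring variable adds a derivative.

An orthant indicator is also a product of a function of $s$ and a function of $v$, so the two approximation errors multiply. Take the component of the curve that varies on rectangles of volume $2^{-i}$ in $v$. Smoothing the rule with bandwidth $b$ changes the gradient of this component by only $O(2^{-i}b^{q-1})$, on average over strata. Fine components, which are the noisiest, therefore tolerate the most smoothing of the rule.

### 3.3. The estimator

Fix a smooth function $H$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $H'(0)\ne0$ and $\int u^iH'(u)\,du=0$ for $1\le i\le q-1$.

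Split the sample into halves and let $L=\lfloor\log_2(n/2)\rfloor$. For each half, fit $Q_a$ and $G_a$ by the highly adaptive lasso on the first $2^L$ observations of the other half, and truncate the fits to $[\gamma,1]$. The constants $M$ and $\gamma$ are those of Section 4. Substituting the fits into $\Gamma_a$ gives $\hat\Gamma_a$.

Given kernels $K_j$ attached to a stratum $v_0$, and bandwidths $b_j\in(0,1]$, define $f_n=P_n\sum_jK_j(V)$ and

$$\Psi_n(v_0,\theta)=\frac1{f_n}P_n\sum_jK_j(V)\Big\{\hat\Gamma_0+H\Big(\frac{\ell_\theta(S)}{b_j}\Big)(\hat\Gamma_1-\hat\Gamma_0)\Big\}. \tag{3}$$

Let $\theta_n(v_0)$ maximize (3) over $\Theta$. The influence function and the scale of its $m$th derivative, for $m\in\{0,1\}$, are

$$D_\theta=\frac1{f_V(v_0)}\sum_jK_j(V)\Big\{\Gamma_0+H\Big(\frac{\ell_\theta(S)}{b_j}\Big)(\Gamma_1-\Gamma_0)-\Psi_0(v_0,\theta)\Big\},\qquad \sigma_m^2=\frac1n\sum_j\frac{\|K_j\|_2^2}{b_j^m}.$$

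Let $\Sigma(\theta)$ be the covariance of $\nabla^mD_\theta$. Its estimator $\Sigma_n(\theta)$ is the empirical second moment of $\nabla^mD_\theta$, with $(\Gamma_a,\Psi_0,f_V(v_0))$ replaced by $(\hat\Gamma_a,\Psi_n,f_n)$.

We use two versions of (3). In both, $J$ is the assumed smoothness in $v$, and $J=0$ means that none is assumed.

**The local estimator** ($J>0$). There is one kernel, $h^{-r}K\{(v-v_0)/h\}$, and one bandwidth, $b=h^{J/q}$. The function $K$ is bounded, is supported on $[-1,1]^r$, integrates to one, and has vanishing moments of orders $1,\dots,\lceil J\rceil-1$. The nuisance fits use only those training observations with $V\in v_0+[-h,h]^r$.

**The multiscale estimator** ($J\ge0$). Let $\Pi_i$ be the kernel of the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials of degree at most $\lceil J\rceil$ on the dyadic intervals of length $2^{-i}$. Set $\Pi_{-1}=0$, and put

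$$\bar J=\max(J,r),\qquad \alpha=\bar J/r,\qquad \alpha_m=\alpha-m(\alpha-1)/q .$$

For multi-indices $j\in\{0,1,\dots\}^r$ with $|j|=j_1+\dots+j_r\le k$, take

$$K_j(v)=\prod_{i=1}^r(\Pi_{j_i}-\Pi_{j_i-1})(v_{0i},v_i),\qquad b_j^{\,q-1}=2^{|j|-k\alpha_1}. \tag{4}$$

When $J=0$, these are Haar kernels with $b_j^{q-1}=2^{|j|-k}$.

### 3.4. Undersmoothing criteria

The rates will be powers of $1/n$ with the following exponents.

| | Curve ($m=0$) | Gradient and optimal rule ($m=1$) |
|---|---|---|
| Specified stratum | $\beta_0=\dfrac{J}{2J+r}$ | $\beta_1=\dfrac{(q-1)J}{(2q-1)J+qr}$ |
| Almost every stratum | $\bar\beta_0=\dfrac{\bar J}{2\bar J+r}$ | $\bar\beta_1=\dfrac{(q-1)\bar J+r}{(2q-1)\bar J+(q+1)r}$ |

For the local estimator, choose $h$ so that

$$b^{q-m}=n^{-\beta_m}/\rho_n,\qquad 1\le\rho_n\le\log n. \tag{5}$$

Then $\sigma_m\asymp n^{-\beta_m}\rho_n^{1/(2\beta_m)-1}$. Undersmoothing means $\rho_n\to\infty$.

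For the multiscale estimator, let $k$ be the smallest integer with

$$2^{k\alpha_m/\bar\beta_m}\ge2^LL^{r+7}. \tag{6}$$

If $J\le r$, then $\bar\beta_0=\bar\beta_1=1/3$ and (6) does not depend on $m$. One estimator then serves for the curve, its gradient and its optimizer.

## 4. Theoretical results

**Assumption 1** (Complexity of nuisance functions). The functions $Q_0,Q_1,G_0,G_1$ and $f$ are càdlàg with sectional variation norm at most $M$.

The conditions on $Q_a$ and $G_a$ follow from Assumption 1 of EDJL, because $G_a$ is the product of the treatment and censoring mechanisms. The condition on $f$ is additional. None of these functions need be continuous.

**Assumption 2** (Identification and nondegeneracy).

- (a) $T=T^A$, $A\perp T^a\mid W$ for $a=0,1$, and $\Delta^c\perp T\mid A,W$.
- (b) For some $\gamma>0$, we have $G_a\ge\gamma$, $f\ge\gamma$ and $\gamma\le Q_a\le1-\gamma$.

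Part (a) and the bound on $G_a$ are the identification conditions of EDJL. They give $Q_a(w)=P(T^a>t\mid W=w)$. The other bounds keep the design and the variances from degenerating.

**Assumption 3** (Optional smoothness). Either $J=0$, or $J>0$ and the functions $f_V$ and $\Psi_0(\cdot,\theta)$, $\theta\in\Theta$, have Hölder norm of order $J$ at most $M$.

This assumption is empty when $J=0$. The density is included because (3), like the estimator of EDJL, is a ratio of kernel averages. The local estimator needs the condition only near $v_0$.

**Assumption 4** (Curvature). The point $\theta_0(v_0)$ is at distance at least $\gamma$ from the boundary of $\Theta$, and
$$\Psi_0(v_0,\theta_0(v_0))-\Psi_0(v_0,\theta)\ge\gamma|\theta-\theta_0(v_0)|^2\qquad\text{for all }\theta\in\Theta.$$

This is needed only for the optimizer. EDJL use such curvature in the Taylor expansion that proves their rate.

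**Theorem 4.1.** *Under Assumptions 1 and 2, there is a measure $\nu$ on $[0,1]^r$ of mass at most $C$ such that every finite signed measure $\mu$ on $[0,1]^r$ satisfies*

$$\Big\|\int\Phi(v,\cdot)\,d\mu(v)\Big\|_{[q]}+\Big|\int f_V\,d\mu\Big|\le C\int\big|\mu([z,1])\big|\,d\nu(z).$$

*In particular, $\|\Psi_0(v,\cdot)\|_{[q]}\le C$ for every $v$.*

The theorem controls smoothness in $\theta$ and variation in $v$ together. Our main result concerns the remainder

$$\mathrm{Rem}_m=\sup_{\theta\in\Theta}\big|\nabla^m\Psi_n(v_0,\theta)-\nabla^m\Psi_0(v_0,\theta)-(P_n-P_0)\nabla^mD_\theta\big|.$$

**Theorem 4.2.** *Let Assumptions 1–3 hold and let $m\in\{0,1\}$.*

*(a) Let $J\ge0$ and use the multiscale estimator with (6). Then $\sigma_m\le Cn^{-\bar\beta_m}(\log n)^{r+3}$. There are sets $\mathcal N_L\subset[0,1]^r$, depending on $P_0$ and of Lebesgue measure at most $CL^{-2}$, such that*

$$\mathrm{Rem}_m=o_p(\sigma_m)\qquad\text{uniformly over }v_0\notin\mathcal N_L .$$

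*For each fixed $P_0$, this holds at almost every $v_0$.*

*(b) Let $J>0$, fix $v_0\in(0,1)^r$, and use the local estimator. Suppose that $h\to0$, that $nh^r\ge n^c$ for some $c>0$, and, if $m=1$, that $b\ge(nh^r)^{-1/4}$. Then*

$$\mathrm{Rem}_m=O_p(b^{q-m})+o_p(\sigma_m).$$

*The choice (5) satisfies these conditions. It gives $\mathrm{Rem}_m=o_p(\sigma_m)$ when $\rho_n\to\infty$.*

*(c) In both cases the eigenvalues of $\Sigma(\theta)/n$ are of exact order $\sigma_m^2$. Whenever $\mathrm{Rem}_m=o_p(\sigma_m)$, we have for each $\theta\in\Theta$*

$$\sqrt n\,\Sigma_n(\theta)^{-1/2}\{\nabla^m\Psi_n(v_0,\theta)-\nabla^m\Psi_0(v_0,\theta)\}\rightsquigarrow N(0,I).$$

With $J=0$, Wald intervals of length $n^{-1/3}$, up to logarithms, are therefore valid at almost every stratum. By uniformity, their coverage averaged over strata also tends to the nominal level uniformly over the model. EDJL's theorem does not apply when $J\le r$. Some exceptional strata are unavoidable in a uniform statement when $J=0$: a bump of fixed height on a tiny cube has bounded variation and cannot be detected.

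**Remark 1** (Comparison with the theorem of EDJL). For $m=0$ in part (b), one may instead take $b=1/n$. The bound $f\le M$ alone then makes $\Psi_0$ Lipschitz in $\theta$ and the bias from smoothing the rule $O(1/n)$. The same proof gives $\mathrm{Rem}_0=O_p(h^J)+o_p\{(nh^r)^{-1/2}\}$ for every $q\ge1$ and $J>0$, with no variation bound on $f$. Here $D_\theta$ is asymptotically equivalent to EDJL's efficient influence function. This special case is close to standard doubly robust kernel theory. The substance of Theorem 4.2 lies in part (a) and in the case $m=1$.

**Remark 2** (Oblique rules). Assumption 3(b) of EDJL requires a function with the factor $I(A=d^\theta)$ to have finite sectional variation. The indicator of an oblique half-space has infinite variation (Owen, 2005). Our proofs never use the variation of a rule.

**Theorem 4.3.** *Let Assumptions 1–4 hold, take $m=1$, and put $\mathcal H=\nabla^2\Psi_0(v_0,\theta_0(v_0))$. Use either the multiscale estimator with (6) and $v_0\notin\mathcal N_L$, or the local estimator at an interior $v_0$ with (5) and $\rho_n\to\infty$. Then*

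$$\theta_n(v_0)-\theta_0(v_0)=-\mathcal H^{-1}(P_n-P_0)\nabla D_{\theta_0(v_0)}+o_p(\sigma_1),$$

*and $\sqrt n\,\Sigma(\theta_0(v_0))^{-1/2}\mathcal H\{\theta_n(v_0)-\theta_0(v_0)\}\rightsquigarrow N(0,I)$. For the local estimator with $\rho_n=1$, the error is $O_p(n^{-\beta_1})$.*

With margin exponent $\kappa$, Theorem 4.4 of EDJL has rate exponent

$$\frac{(4J-r)(2\kappa+4)}{(8J+4r)(3\kappa+8)}.$$

For every $\kappa$ and $J>r$, this is smaller than $2J/(5J+3r)\le\beta_1$, and smaller than $1/3\le\bar\beta_1$. Our design has $\kappa=1$. For example, with $J=2$, $r=1$ and $q=3$, their exponent is $21/110\approx0.19$, whereas $\beta_1=4/13\approx0.31$ and $\bar\beta_1=5/14\approx0.36$.

Since the gradient vanishes at $\theta_0(v_0)$, Theorem 4.2(c) also gives a confidence region that needs no Hessian estimate. It consists of those $\theta$ for which $n\nabla\Psi_n^\top\Sigma_n^{-1}\nabla\Psi_n$ is below the appropriate $\chi^2_q$ quantile.

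For the lower bounds, let $\mathcal M_J$ contain the laws that satisfy Assumptions 1–3, and Assumption 4 at every stratum. Take $M$ sufficiently large and $\gamma$ sufficiently small. Put $\pi_0(v)=\Psi_0(v,\theta)$ for a fixed $\theta\in\Theta$, and $\pi_1(v)=\theta_0(v)$.

**Theorem 4.4.** *There is $c>0$ such that the following hold for $m\in\{0,1\}$ and all large $n$. The infima are over all estimators.*

*(a) For $J\ge0$,*
$$\inf_{\hat\pi}\sup_{P_0\in\mathcal M_J}\int_{[0,1]^r}\Pr\{|\hat\pi(v)-\pi_m(v)|>cn^{-\bar\beta_m}\}\,dv\ge2^{-r-2}.$$

*(b) For $J>0$ and $v_0\in(0,1)^r$,*
$$\inf_{\hat\pi}\sup_{P_0\in\mathcal M_J}\Pr\{|\hat\pi-\pi_m(v_0)|>cn^{-\beta_m}\}\ge1/4.$$

*(c) Replace the variation bound on $f$ by $f\le M$ and $\sup_v\|\Psi_0(v,\cdot)\|_{[2]}\le M$. Then (b) holds for $m=1$ with the smaller exponent $J/(3J+2r)$. The local estimator with $b=h^{J/2}=n^{-J/(3J+2r)}$ attains this rate up to logarithms.*

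Thus every exponent in Section 3.4 is optimal. The rates at a specified stratum are attained exactly, by taking $\rho_n=1$. The others are attained up to logarithms, in the integrated sense of (a). Part (c) shows that with a merely bounded density, the exponent for the optimal rule stays below $1/3$.

## 5. Concluding Remarks

### 5.1. Vanishing coefficients

The constants in Theorem 4.1 grow as a coefficient of the rule approaches zero. The improvement of the exponent with $q$ therefore concerns variables that the rule actually uses. We have not studied selection of those variables, or finite-sample performance.

### 5.2. Logarithms and adaptation

We have not optimized the logarithmic factors in Theorem 4.2(a), and the lower bound does not determine them. The choice $J=0$ is always valid. Inference at the faster rates requires a known lower bound on $J$.

## Appendix A: Technical lemmas

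For a function $g$ on $\Theta^+$, write $g^b(\theta)=\int g(\theta-bue_1)H'(u)\,du$.

**Lemma A.1.** *For $0<b\le1$ and $0\le i\le q-1$,*

$$\|\nabla^ig\|_\Theta\le C\big(b^{-i}\|g\|_\Theta+b^{q-i}\|g\|_{[q]}\big), \tag{7}$$

$$\|\nabla^i(g^b-g)\|_\Theta\le Cb^{q-i}\|g\|_{[q]}. \tag{8}$$

*Both statements also hold with $2$ in place of $q$.*

**Lemma A.2.** *The kernels in (4), defined for all multi-indices $j$, have the following properties.*

*(i) They are orthogonal in $L^2([0,1]^r)$, with $\|K_j\|_\infty\le C2^{|j|}$ and $\|K_j\|_2^2\asymp2^{|j|}$.*

*(ii) For all $v$ and $z$, $\int|K_j(v)|\,dv_0\le C$ and $\int\big|\int_{[z,1]}K_j(v)\,dv\big|\,dv_0\le C2^{-|j|}$.*

*(iii) If $g$ has Hölder norm of order $J>0$ at most one, then $|\int K_jg|\le C2^{-J|j|/r}$.*

The last lemma applies to both estimators. Let $\mathcal E(w)$ be the sum of $(\hat Q_a-Q_a)^2+(\hat G_a-G_a)^2$ over both arms and both training samples. Define the smoothing bias and the nuisance error by

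$$\mathcal B_m=\|P_0\nabla^mD_\theta\|_\Theta+\Big|P_0\sum_jK_j-f_V(v_0)\Big|,\qquad \mathcal R_m=\sum_jb_j^{-m}P_0(|K_j|\,\mathcal E).$$

**Lemma A.3.** *Let Assumptions 1 and 2 hold. Suppose that the $K_j$ are orthogonal, $\|K_j\|_\infty\le C\|K_j\|_2^2$, $n^{-C}\le b_j\le1$, and $cn^{-1/2}\le\sigma_m\le n^{-c}$. Suppose also that $\mathcal B_m\to0$ and $\mathcal R_m=O_p(\varepsilon_n)$ with $\varepsilon_n\to0$. Then the following hold.*

*(i) $\|(P_n-P_0)\nabla^mD_\theta\|_\Theta=O_p(\sigma_m\sqrt{\log n})$. If $m=1$, then also*
$$\|(P_n-P_0)\nabla^2D_\theta\|_\Theta=O_p\big(\sigma_1\sqrt{\log n}\,/\min\nolimits_jb_j\big).$$

*(ii) $\mathrm{Rem}_m=O_p(\mathcal B_m+\varepsilon_n+\sigma_m^2\log n)$.*

*(iii) For each $\theta$, the eigenvalues of $\Sigma$ are of exact order $n\sigma_m^2$, $\Sigma_n-\Sigma=o_p(n\sigma_m^2)$, and $\sqrt n\,\Sigma^{-1/2}(P_n-P_0)\nabla^mD_\theta\rightsquigarrow N(0,I)$.*

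## Supplement: Proofs of the theoretical results

### S1. Proof of Theorem 4.1: Smoothness in the rule

The function $u\mapsto u_+^q$ has a locally Lipschitz derivative of order $q-1$. Also $|\theta_2|,\dots,|\theta_q|$ are bounded away from zero on $\Theta^+$. Hence (2) gives $\sup_y\|B_y\|_{[q]}\le C$.

Let $g$ have finite sectional variation, and write the points of $[0,1]^{q+r}$ as $(y,z)$. By Fubini's theorem,

$$\iint d^\theta(s)g(s,v)\,ds\,d\mu(v)=\int B_y(\theta)\,\mu([z,1])\,d\nu_g(y,z).$$

The same identity holds without $d^\theta$ if $B_y$ is replaced by the volume of $[y,1]$. Apply the first identity to $(Q_1-Q_0)f$, and the second to $Q_0f$ and $f$. All three functions have bounded variation norm, by the product inequality.

Let $\nu$ be the sum of the $z$-marginals of the three measures $|\nu_g|$. Differentiation under the integral proves the inequality. For the last claim, take $\mu$ to be a point mass and use $f_V\ge\gamma$. ∎

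### S2. Proofs of Lemmas A.1–A.3

*Proof of Lemma A.1.* Fix $\theta\in\Theta$, and consider the box $\theta+b(\Theta-\theta)\subset\Theta$. On this box, the Taylor polynomial of $g$ at $\theta$ of degree $q-1$ is bounded by $\|g\|_\Theta+Cb^q\|g\|_{[q]}$. Rescaling to $\Theta$ and using the equivalence of norms on polynomials gives (7).

For (8), expand $\nabla^ig(\theta-bue_1)$ in $u$ to degree $q-1-i$. The nonconstant terms integrate to zero against $H'$, and the remainder is at most $Cb^{q-i}\|g\|_{[q]}$. Both arguments apply with $2$ in place of $q$. ∎

*Proof of Lemma A.2.* Put $\lambda_i=(\Pi_i-\Pi_{i-1})(u,\cdot)$ for fixed $u\in[0,1]$. These functions lie in mutually orthogonal subspaces and are bounded by $C2^i$. For $i\ge1$, $\lambda_i$ is supported on the dyadic interval of length $2^{1-i}$ containing $u$, and is orthogonal to polynomials of degree at most $\lceil J\rceil$.

The polynomial $\lambda_0$ integrates to one. By equivalence of norms, its $L^2$ norm on either half of $[0,1]$ is therefore at least $c$. On the half not containing $u$ we have $\lambda_1=-\lambda_0$, so $\|\lambda_1\|_2\ge c$. Scaling gives $\|\lambda_i\|_2^2\asymp2^i$, and taking products proves (i).

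The first bound in (ii) follows from symmetry of the kernels and $\|\lambda_i\|_1\le C$. For $i\ge1$, the integral $\int_z^1\lambda_i$ is bounded, and it vanishes unless $u$ and $z$ lie in the same dyadic interval of length $2^{1-i}$. Integrating over $u$ and taking products gives the second bound.

For (iii), subtract a Taylor polynomial in a coordinate where $j_i$ is largest. The result is $|\int K_jg|\le C2^{-J\max_ij_i}\le C2^{-J|j|/r}$. ∎

*Proof of Lemma A.3.* Write $\Lambda=n\sigma_m^2$. The kernel conditions give

$$\sum_jb_j^{-m}|K_j|\le C\Lambda. \tag{9}$$

We use the following consequence of Bernstein's inequality, applied on a grid in $\Theta$ of polynomial size. If $|g_\theta|\le C\Lambda$, $P_0|g_\theta|^2\le C\Lambda\delta$, and $g_\theta$ is Lipschitz in $\theta$ with constant $n^C$, then

$$\|(P_n-P_0)g_\theta\|_\Theta=O_p\big(\sigma_m\sqrt{\delta\log n}+\sigma_m^2\log n\big). \tag{10}$$

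All the Lipschitz conditions below follow from (9), the smoothness of $H$, the bound $b_j\ge n^{-C}$ and Theorem 4.1.

(i) By (9), $|\nabla^mD_\theta|\le C\Lambda$. Orthogonality gives, for any functions $g_j$,

$$\iint\Big\{\sum_jK_j(v)g_j(s)\Big\}^2dv\,ds=\sum_j\|K_j\|_2^2\|g_j\|_2^2. \tag{11}$$

The functions $f$ and $\Gamma_a$ are bounded, and $\int H'(\ell_\theta/b)^2ds_1\le Cb$. Thus (11) yields $P_0|\nabla^mD_\theta|^2\le C\Lambda$. When $m=1$, the function $(\min_jb_j)\nabla^2D_\theta$ obeys the same two bounds. Apply (10) with $\delta=1$.

(ii) Let $\hat D_\theta$ be $D_\theta$ with $\hat\Gamma_a$ in place of $\Gamma_a$. By (3),

$$\Psi_n(v_0,\theta)-\Psi_0(v_0,\theta)=\frac{f_V(v_0)}{f_n}\big\{(P_n-P_0)D_\theta+P_0D_\theta+P_n(\hat D_\theta-D_\theta)\big\}. \tag{12}$$

Consider one half of the sample, conditionally on its training sample. We have

$$E(\hat\Gamma_a-\Gamma_a\mid W)=\frac{(\hat Q_a-Q_a)(\hat G_a-G_a)}{\hat G_a},\qquad|\hat\Gamma_a-\Gamma_a|^2\le C\mathcal E(W).$$

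Together with (9), these give

$$|P_0\nabla^m(\hat D_\theta-D_\theta)|\le C\mathcal R_m,\qquad P_0|\nabla^m(\hat D_\theta-D_\theta)|^2\le C\Lambda\mathcal R_m. \tag{13}$$

Only the part of $\mathcal R_m$ from that training sample is needed here. Apply (10) to each half, and use $2\sigma_m\sqrt{\delta\log n}\le\delta+\sigma_m^2\log n$. This gives

$$\|P_n\nabla^m(\hat D_\theta-D_\theta)\|_\Theta=O_p(\varepsilon_n+\sigma_m^2\log n).$$

By (11) and Chebyshev's inequality, $f_n-f_V(v_0)=O_p(\mathcal B_m+\sigma_0)$, and $\sigma_0\le\sigma_m$. Differentiating (12) $m$ times and using (i) proves (ii).

(iii) Given $W$, the variables $\Gamma_0$ and $\Gamma_1$ are uncorrelated, with variances $Q_a(1-Q_a)/G_a\ge\gamma^2$. Their coefficients in $D_\theta$ sum to $\sum_jK_j/f_V(v_0)$. So for $m=0$ we have $\operatorname{Var}(D_\theta\mid W)\ge c(\sum_jK_j)^2$, and hence $\Sigma\ge c\Lambda$.

For $m=1$ and a unit vector $a$, (11) and $f\ge\gamma$ give

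$$a^\top\Sigma a\ge c\sum_j\|K_j\|_2^2\,b_j^{-2}\int H'(\ell_\theta/b_j)^2(a^\top x)^2\,ds .$$

Let $O_\theta=\{(s_2,\dots,s_q)\in(0,1)^{q-1}:0<-x^\top\theta<1\}$. On $O_\theta$, the integral of $H'(\ell_\theta/b_j)^2$ over $s_1$ is at least $cb_j$, because $H'(0)\ne0$. The set $O_\theta$ is open and nonempty, so $\int_{O_\theta}xx^\top$ is positive definite. This matrix is continuous in $\theta$ on the compact set $\Theta$. Hence $a^\top\Sigma a\ge c\Lambda$. The upper bound was proved in (i).

The summands of $\sqrt n\,\Sigma^{-1/2}(P_n-P_0)\nabla^mD_\theta$ are bounded by $C\sigma_m\to0$, so the Lindeberg theorem applies.

Each entry of the empirical second moment of $\nabla^mD_\theta$ has variance at most $C\Lambda^3/n=o(\Lambda^2)$. Its mean differs from the corresponding entry of $\Sigma$ by at most $\mathcal B_m^2$. Replacing $\Gamma_a$ by $\hat\Gamma_a$ changes $\nabla^mD_\theta$ by $o_p(\Lambda^{1/2})$ in $L^2(P_n)$, by (13). The same is true of replacing $\nabla^m\Psi_0$ and $f_V(v_0)$ by their consistent estimators. Thus $\Sigma_n-\Sigma=o_p(\Lambda)$. ∎

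### S3. Proof of Theorem 4.2: Asymptotic linearity

Since $H(\ell_\theta/b)=\int d^{\theta-bue_1}H'(u)\,du$, both estimators satisfy

$$f_V(v_0)P_0D_\theta=\sum_j\Phi_j^{b_j}(\theta)-\Psi_0(v_0,\theta)\sum_jF_j, \tag{14}$$

where $\Phi_j=\int K_j(v)\Phi(v,\cdot)\,dv$ and $F_j=\int K_jf_V$.

**S3.1. The scale of the multiscale estimator.** The number of multi-indices with $|j|=i$ is of order $(i+1)^{r-1}$. Because $q\ge3$, the quantity $2^{|j|}b_j^{-m}$ increases geometrically with $|j|$. At $|j|=k$ we have $b_j=2^{-k(\alpha-1)/q}\le1$. Lemma A.2(i) therefore gives

$$n\sigma_m^2\asymp k^{r-1}2^{k\{1+m(\alpha-1)/q\}}.$$

Direct calculation shows that $\alpha_m/\bar\beta_m=2\alpha_m+1+m(\alpha-1)/q$. Thus (6) implies $k\asymp L$ and

$$2^{-k\alpha_m}\asymp(nL^{r+7})^{-\bar\beta_m},\qquad\sigma_m\asymp L^{r+3}2^{-k\alpha_m}. \tag{15}$$

This proves the stated bound on $\sigma_m$.

**S3.2. The bias of the multiscale estimator.** Theorem 4.1 and Lemma A.2(ii) give

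$$\int\big(\|\Phi_j\|_{[q]}+|F_j|\big)\,dv_0\le C2^{-|j|}. \tag{16}$$

So $\sum_j\Phi_j$ and $\sum_jF_j$, taken over all multi-indices, converge absolutely for almost every $v_0$.

To identify the sums, let $\mu_i$ be the point mass at $v_0$ minus the measure with density
$$\sum_{j:\ j_1,\dots,j_r\le i}K_j(v)=\prod_{u=1}^r\Pi_i(v_{0u},v_u).$$
Then $\mu_i([z,1])$ is bounded. It is eventually zero whenever $z$ differs from $v_0$ in every coordinate. For almost every $v_0$, the remaining $z$ have $\nu$-measure zero. By Theorem 4.1 and dominated convergence, the two sums equal $\Phi(v_0,\cdot)$ and $f_V(v_0)$. Hence (14) becomes

$$f_V(v_0)P_0D_\theta=\sum_{|j|\le k}(\Phi_j^{b_j}-\Phi_j)-\sum_{|j|>k}\Phi_j+\Psi_0(v_0,\theta)\sum_{|j|>k}F_j. \tag{17}$$

Use (16) if $J\le r$, and Lemma A.2(iii) if $J>r$. In either case,

$$\int(\|\Phi_j\|_\Theta+|F_j|)\,dv_0\le C2^{-\alpha|j|}.$$

Applying (7) with $b=2^{-|j|(\alpha-1)/q}$ then gives $\int\|\nabla^m\Phi_j\|_\Theta\,dv_0\le C2^{-\alpha_m|j|}$. For $|j|\le k$, (8), (16) and (4) give

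$$\int\|\nabla^m(\Phi_j^{b_j}-\Phi_j)\|_\Theta\,dv_0\le C2^{-|j|}b_j^{q-m}=C2^{-k\alpha_1}b_j^{1-m}\le C2^{-k\alpha_m}.$$

Sum these bounds in (17), using $\alpha_m\le\alpha$ and the boundedness of $\nabla^m\Psi_0$. The second term of $\mathcal B_m$ is $|\sum_{|j|>k}F_j|$, which is covered by the same bounds. We obtain

$$\int\mathcal B_m\,dv_0\le CL^r2^{-k\alpha_m}. \tag{18}$$

**S3.3. The nuisance error and the exceptional sets.** Let $\Omega_L$ be the event $P_0\mathcal E\le2^{-0.65L}$. By (1), its probability tends to one. Lemma A.2(ii) and Fubini's theorem give

$$\int E(\mathcal R_0\,1_{\Omega_L})\,dv_0\le CL^r2^{-0.65L}. \tag{19}$$

Let $\mathcal N_L$ be the set of $v_0$ at which

$$\mathcal B_m>L^{r+2}2^{-k\alpha_m}\qquad\text{or}\qquad E(\mathcal R_01_{\Omega_L})>L^{r+2}2^{-0.65L}.$$

By (18), (19) and Markov's inequality, its measure is at most $CL^{-2}$. Outside $\mathcal N_L$, we have $\mathcal B_m\le C\sigma_m/L$ by (15), and $\mathcal R_0=o_p(n^{-5/8})$. In particular, $\mathcal R_0=o_p(\sigma_0)$.

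For $m=1$, we have $\mathcal R_1\le\mathcal R_0/b_{\min}$, where $b_{\min}=2^{-k\alpha_1/(q-1)}$. Since $q\ge3$, we also have $\bar\beta_1<(q-1)/(2q-1)$ and $q/(2q-1)\le3/5$. By (15), for large $n$,

$$b_{\min}\sigma_1=n^{-\bar\beta_1q/(q-1)+o(1)}\ge n^{-3/5}.$$

Thus $\mathcal R_1=o_p(\sigma_1)$. Lemma A.3(ii) now gives $\mathrm{Rem}_m=o_p(\sigma_m)$.

The sets $\mathcal N_L$ depend on $n$ only through $L$, and their measures are summable. By the Borel–Cantelli lemma, almost every $v_0$ belongs to only finitely many of them. This proves (a).

**S3.4. The local estimator.** Let $g=\int h^{-r}K\{(v-v_0)/h\}\Phi(v,\cdot)\,dv$. Assumption 3 and the moment conditions on $K$ give

$$\|g-\Phi(v_0,\cdot)\|_\Theta\le Ch^J=Cb^q.$$

The same bound holds for the bias of $f_n$. Theorem 4.1 bounds the $[q]$-norms of $g$ and $\Phi(v_0,\cdot)$. Apply (7) to $g-\Phi(v_0,\cdot)$ and (8) to $g$. Then (14) yields $\mathcal B_m\le Cb^{q-m}$.

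Put $N=nh^r$, so that $\sigma_m\asymp(Nb^m)^{-1/2}$. With probability tending to one, each nuisance fit uses a number of observations of order $N$. Rescale the window to the unit cube. The restricted nuisance functions still have variation norm at most $M$, because each orthant indicator restricts to an orthant indicator or to zero. The conditional covariate densities remain bounded above and away from zero. Hence (1) gives

$$\mathcal R_m=O_p(b^{-m}N^{-2/3}\log^CN). \tag{20}$$

Therefore $\mathcal R_m/\sigma_m=O_p(b^{-m/2}N^{-1/6}\log^CN)=o_p(1)$, and Lemma A.3(ii) proves the expansion.

Under (5), $N$ grows as a power of $n$ and $b^{q-m}/\sigma_m\le C/\rho_n$. For $m=1$ we also have $b=N^{-1/(2q-1)+o(1)}\ge N^{-1/4}$. This proves (b).

Part (c) follows from Lemma A.3(iii) and Slutsky's lemma. ∎

### S4. Proof of Theorem 4.3: The optimal rule

Suppress $v_0$ and put $g_n=\Psi_n-\Psi_0$. Assumption 4, the definition of $\theta_n$ and the convexity of $\Theta$ imply

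$$\gamma|\theta_n-\theta_0|^2\le g_n(\theta_n)-g_n(\theta_0)\le|\theta_n-\theta_0|\,\|\nabla g_n\|_\Theta. \tag{21}$$

In every case of the theorem, $\mathrm{Rem}_1=O_p(\sigma_1)$. Lemma A.3(i) and (21) thus give $|\theta_n-\theta_0|=O_p(\sigma_1\sqrt{\log n})$. With probability tending to one, $\theta_n$ is interior and $\nabla\Psi_n(\theta_n)=0$.

Because $q\ge3$, Theorem 4.1 shows that $\nabla^2\Psi_0$ is Lipschitz. Assumption 4 gives $\mathcal H\preceq-2\gamma I$. Expand $\nabla\Psi_0$ and $(P_n-P_0)\nabla D_\theta$ about $\theta_0$, using the second bound in Lemma A.3(i):

$$0=\mathcal H(\theta_n-\theta_0)+(P_n-P_0)\nabla D_{\theta_0}+O(\mathrm{Rem}_1)+O_p\big(\sigma_1^2\log n/b_{\min}\big).$$

For the multiscale estimator, $b_{\min}=\sigma_1^{1/(q-1)}n^{o(1)}$. For the local estimator, $\sigma_1/b\le CN^{-1/8}$. In both cases the last term is $o_p(\sigma_1)$. The conclusions follow from Theorem 4.2 and Lemma A.3(iii). ∎

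### S5. Proof of Theorem 4.4: Lower bounds

**S5.1. A base law.** Let $W$ be uniform, let $A$ be an independent fair coin, let $T\in\{t/2,2t\}$, and let there be no censoring. Fix an interior point $\theta^*$ of $\Theta$. Take $Q_0=1/2$ and $Q_1=1/2+c_0\ell_{\theta^*}$, with $c_0>0$ small enough that $Q_1\in[1/4,3/4]$. Call the resulting curve $\Psi^*(\theta)$.

For continuous $g$,

$$\nabla\int d^\theta g\,ds=\int_{O_\theta}x\,g(-x^\top\theta,s_2,\dots,s_q)\,ds_2\cdots ds_q. \tag{22}$$

The rule $d^{\theta^*}$ treats exactly where the effect is positive, so it is the unique maximizer of $\Psi^*$. By (22), the Hessian there is $-c_0\int_{O_{\theta^*}}xx^\top$, which is negative definite.

Thus $\Psi^*$ is strongly concave on a ball about $\theta^*$, and outside that ball it is bounded away from its maximum. It follows that Assumption 4 holds, with one fixed $\gamma$, for all sufficiently small $C^2$ perturbations of $\Psi^*$.

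**S5.2. A ridge of bounded variation.** Let $\varphi$ be smooth and supported on $[-1,1]$, with $\varphi(0)=1$. For $0<b\le1$, put

$$\psi_b(s)=b^{q-1}\varphi\{\ell_{\theta^*}(s)/b\},\qquad\chi_b(\theta)=\int d^\theta\psi_b\,ds .$$

On a section with $i\ge1$ free coordinates, the mixed derivative of $\psi_b$ is $O(b^{q-1-i})$. It is supported on a set of measure $O(b)$. Hence $\|\psi_b\|_\zeta\le C$.

Also $\|\psi_b\|_2^2\le Cb^{2q-1}$ and $\|\chi_b\|_\Theta\le Cb^q$. The argument of Section S1 gives $\|\chi_b\|_{[q]}\le C$. So (7) yields $\|\nabla^i\chi_b\|_\Theta\le Cb^{q-i}$ for $i=1,2$. Finally, the first coordinate of (22) gives $|\nabla\chi_b(\theta^*)|\ge cb^{q-1}$.

**S5.3. Parts (a) and (b).** For (a), partition $[0,1]^r$ into cubes of side $h$, with $1/h$ an integer. For (b), use a single cube of side $h$ centred at $v_0$. On cube $i$ place a rescaled copy $\omega_i$ of a fixed smooth bump, supported inside the cube and equal to one on the concentric cube of side $h/2$. Then $\|\omega_i\|_\zeta\le C$.

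For $\xi_i\in\{0,1\}$ and a small constant $\epsilon>0$, add to $Q_1$ the function

$$\epsilon\,\eta\,\psi(s)\sum_i\xi_i\omega_i(v),$$

with the following choices.

| Case | $\eta$ | $\psi$ | Choice of $h$ | Separation $\delta$ |
|---|---|---|---|---|
| (a), $m=0$ | $h^{\bar J}$ | $1$ | $nh^r\eta^2\asymp1$ | $\eta$ |
| (b), $m=0$ | $h^J$ | $1$ | $nh^r\eta^2\asymp1$ | $\eta$ |
| (a), $m=1$ | $h^r$ | $\psi_b$ with $b^q=h^{\bar J-r}$ | $nh^r\eta^2b^{2q-1}\asymp1$ | $\eta b^{q-1}$ |
| (b), $m=1$ | $1$ | $\psi_b$ with $b^q=h^J$ | $nh^r\eta^2b^{2q-1}\asymp1$ | $\eta b^{q-1}$ |

Solving for $h$ gives $\delta\asymp n^{-\bar\beta_m}$ in (a) and $\delta\asymp n^{-\beta_m}$ in (b). The curve becomes $\Psi^*(\theta)+\epsilon\eta\chi(\theta)\sum_i\xi_i\omega_i(v)$, where $\chi=\int d^\theta\psi\,ds$. For large $n$, all these laws belong to $\mathcal M_J$:

- The number of cubes times $\eta$ is at most one, so Assumption 1 holds.
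- We have $\eta\|\psi\|_\infty\to0$, so Assumption 2 holds.
- We have $\eta\|\chi\|_\Theta\le Ch^J$, and the bumps have disjoint supports, so Assumption 3 holds.
- The $C^2$ norm of $\eta\chi$ tends to zero, so Assumption 4 holds at every stratum.

Take $v$ in the central part of cube $i$. Then $\pi_m(v)$ depends only on $\xi_i$, and its two values differ by at least $c\epsilon\delta$. For $m=0$, this holds because $\chi(\theta)>0$. For $m=1$, the maximizer is $\theta^*$ when $\xi_i=0$. When $\xi_i=1$, the gradient has norm at least $c\epsilon\delta$ at $\theta^*$ and vanishes at the maximizer, while the Hessian is bounded.

Changing one $\xi_i$ gives a Kullback–Leibler divergence between the sample laws of at most $Cn\epsilon^2h^r\eta^2\|\psi\|_2^2\le C\epsilon^2$. For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. Any estimator of $\pi_m(v)$ therefore errs by at least half the separation with probability at least $1/4$, on average over $\xi$. This proves (b). Integrating over the central parts of the cubes, which have total volume $2^{-r}$, proves (a).

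**S5.4. Part (c).** Choose a smooth function $g(s_2,\dots,s_q)\not\equiv0$, compactly supported in $O_{\theta^*}$, with $\int xg=0$. Add $c_1g$ to $Q_1$ in the base law, with $c_1>0$ small. Near $\theta^*$, this changes the curve by $c_1\int(1+x^\top\theta)g=0$. Elsewhere the change is $O(c_1)$. So the conclusions of Section S5.1 persist.

Let $\omega$ be the bump at $v_0$, and let $b=h^{J/2}=n^{-J/(3J+2r)}$. Compare the uniform density with

$$f(s,v)=1+\epsilon\,\omega(v)\,b\,\varphi\{\ell_{\theta^*}(s)/b\}\,g(s_2,\dots,s_q).$$

For small $b$ we have $f_V=1$, since $\int g=0$. The curve changes by $\epsilon\omega(v)\chi(\theta)$, where $\chi=O(b^2)$. By (22), $\nabla\chi=O(b)$, $\nabla^2\chi=O(1)$, and the first coordinate of $\nabla\chi(\theta^*)$ is $c_1b\int g^2$.

For small $\epsilon$, both laws therefore lie in the model of part (c), and their maximizers at $v_0$ differ by at least $c\epsilon b$. Their divergence is at most $C\epsilon^2nh^rb^3=C\epsilon^2$. The lower bound follows as before.

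For the upper bound, note that part (ii) and the first claim of part (i) in Lemma A.3 use the variation of $f$ only through $f\le M$ and $\|\Psi_0(v_0,\cdot)\|_{[2]}\le C$. Section S3.4, with $2$ in place of $q$, gives $\mathcal B_1\le Cb$. Since $Nb^3=1$, we have $\sigma_1\asymp b$, and (20) gives $\mathcal R_1=O_p(b\log^Cn)$. Lemma A.3 and (21) yield $|\theta_n-\theta_0|=O_p(b\log^Cn)$. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246–262.

Barrow, D. L. and Smith, P. W. (1979). Spline notation applied to a volume problem. *Amer. Math. Monthly* **86**, 50–51.

Bibaut, A. F. and van der Laan, M. J. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109**, 1054–1070.

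Ertefaie, A., Duttweiler, L., Johnson, B. A. and van der Laan, M. J. (2023). Nonparametric estimation of a covariate-adjusted counterfactual treatment regimen response curve. arXiv:2309.16099.

Fan, Q., Hsu, Y.-C., Lieli, R. P. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* **40**, 313–327.

Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Ann. Statist.* **50**, 2284–2305.

García Meixide, C., Wang, M., Schuler, A. and van der Laan, M. J. (2026). Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.

Gill, R. D., van der Laan, M. J. and Wellner, J. A. (1995). Inefficient estimators of the bivariate survival function for three models. *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 545–597.

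Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* **41**, 1892–1921.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60**, 505–531.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* **9**, 1–18.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* **17**, 3008–3049.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Murphy, S. A., van der Laan, M. J. and Robins, J. M. (2001). Marginal mean models for dynamic regimes. *J. Amer. Statist. Assoc.* **96**, 1410–1423.

Orellana, L., Rotnitzky, A. and Robins, J. M. (2010). Dynamic regime marginal structural mean models for estimation of optimal dynamic treatment regimes, Part I. *Int. J. Biostat.* **6**, Article 8.

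Owen, A. B. (2005). Multidimensional variation for quasi-Monte Carlo. In *Contemporary Multivariate Analysis and Design of Experiments*, 49–74. World Scientific.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89**, 846–866.

Rodriguez, V., Diaz-Ordaz, K., Lehmann, B. and van der Laan, M. J. (2026). Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824.

Seo, M. H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Ann. Statist.* **46**, 344–369.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* **148**, 1042–1045.

van der Laan, M. J. (2023). Higher order spline highly adaptive lasso estimators of functional parameters: pointwise asymptotic normality and uniform convergence rates. arXiv:2301.13354.

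van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wolf, J. M., Mitra, N. and Ertefaie, A. (2026). Nonparametric estimation of optimal stochastic just-in-time adaptive interventions for distal outcomes. arXiv:2606.25107.

Wu, Y. and Wang, L. (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. *Biometrics* **77**, 465–476.
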